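# Noise Accumulation in Radon Basis Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Radon basis pursuit estimates the weights of $k$-cliques from noisy $j$-wise interactions by minimizing the $\ell_1$ norm subject to an $\ell_\infty$ bound $\delta$ on the residual. If the $s$ true cliques overlap pairwise in at most $j-2$ vertices, noiseless recovery is exact, but the known error bound at noise level $\epsilon$ carries a factor $s$. We determine when this factor can be removed for individual weights. For fixed $2\le j<k$, $\delta=\epsilon$ and worst-case bounded noise, the largest error in a single weight is $2\epsilon$ if $k=j+1$, and of order $s\epsilon$ if $k\ge j+2$. Simple thresholding always achieves $2\epsilon$. For $j\ge3$ and $k\ge j+3$, we can add outside groups and arbitrarily small noise so that the program reports, on a given population, any prescribed nonnegative group structure with small overlaps, up to shrinkage by $2\delta$. For $j+2\le k\le 2j-2$, an error of order $s\epsilon$ also occurs under independent uniform noise, when $s\epsilon$ is small and $\delta/\epsilon$ is at least a large constant.

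## 1 Introduction

The work [1], extended in [2], identifies common interest groups from low order interactions by linear programming. It proves exact recovery when the groups have small overlaps. For noisy data it constrains the residual in the $\ell_\infty$ norm, and bounds the total error by a multiple of the number of groups. That bound would be natural if each group suffered an error comparable to the noise. It does not say how the error is distributed, and the distribution matters in each kind of application considered in [1].

**Motivating example 1 (A League of Teams)** Many disjoint teams are observed through pairwise interactions, each measured to within ten percent. Must every team appear in the output?

**Motivating example 2 (Communities inside a Larger Network)** Interactions within a village are measured exactly, and those involving outsiders are measured almost exactly. Must the reported village communities be nearly right?

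**Motivating example 3 (The Most Popular Set of Items)** We infer popular 5-sets from accurate counts of triples. Can the winner be a set none of whose triples lies in a true 5-set?

We show that the program can fail in all three situations, even though the overlap condition of [1] holds. Small errors from many groups can collect on one clique, and this happens exactly when $k\ge j+2$.

The closest earlier work is by Degraux, Peyré, Fadili and Jacques [3]. For a fixed matrix and signal and sufficiently small noise, they describe an extended support for $\ell_\infty$-constrained solutions, which can be larger than the true support. Small spurious coefficients are therefore a known effect. Our results give the sharp growth of individual errors with $s$ for the Radon matrix, and show that these errors can be prescribed. Entrywise guarantees are known for the Lasso under conditions of irrepresentable type [4, 5], and for the Lasso and Dantzig selector under mutual coherence [6]. For $k\ge j+2$, our examples rule out such a guarantee, uniform in $s$, for the program of [1]. We use the standard optimality conditions for this program, as in [7].

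Section 2 sets up the problem and Section 3 gives upper bounds. Section 4 contains the main results. Section 5 returns to the three examples, and all proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Radon Basis and Overlaps

Fix $2\le j<k$, and put $m=k-j$ and $K=\binom kj$. We call the $j$-subsets of a finite set $V$ *edges* and its $k$-subsets *cliques*. For a function $x$ on cliques, let
$$(Ax)_e=\sum_{\tau\supset e}x_\tau .$$
The matrix in [1] is $A/\sqrt K$. Our normalization only rescales the noise level and the tolerance.

A family of cliques is *separated* if any two members share at most $j-2$ vertices. A signal is separated if its support is. This is the hypothesis of [1, Theorem 2], and it implies the irrepresentable condition. We use the following quantitative form of that fact.

**Lemma 1** *If $T$ is separated and $\tau\notin T$, then at most a fraction $m/(m+1)$ of the edges of $\tau$ lie in members of $T$.*

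### 2.2 Reconstruction Algorithms

Let $x_0$ be separated, with support $T$ of size $s\ge1$. Cliques in $T$ are *true* and all others are *false*. We observe $b=Ax_0+z$ with $\|z\|_\infty\le\epsilon$. For $\delta\ge\epsilon>0$, the program of [1] is
$$\mathcal P_{1,\delta}:\qquad \min\|x\|_1\quad\text{subject to}\quad\|Ax-b\|_\infty\le\delta .$$

Two other estimators serve as benchmarks. The second statement below is an instance of the standard argument of [4, 5].

**Proposition 1** *Each of the following estimators vanishes on all false cliques.*

1. *Set $\tilde x_\tau=0$ if some edge of $\tau$ has $|b_e|\le\epsilon$, and otherwise let $\tilde x_\tau$ be the mean of $b$ over the edges of $\tau$. Then $\|\tilde x-x_0\|_\infty\le2\epsilon$.*
2. *Let $\tilde x$ minimize $\frac1{2K}\|Ax-b\|_2^2+(2m+3)\epsilon\|x\|_1$. Then $\|\tilde x-x_0\|_\infty\le(2m+4)\epsilon$.*

### 2.3 Dual Certificates

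A function $w$ on edges will be called a system of *prices*. For a vertex set $S$, write $w(S)=\sum_{e\subset S}w_e$.

**Lemma 2** *Suppose that $|w(\tau)|\le1$ for every clique, and that a feasible $x$ satisfies*

1. *$w(\tau)=\operatorname{sgn}(x_\tau)$ whenever $x_\tau\ne0$;*
2. *$(b-Ax)_e=\delta\operatorname{sgn}(w_e)$ whenever $w_e\ne0$.*

*Then $x$ solves $\mathcal P_{1,\delta}$, and every solution satisfies both conditions with the same $w$.*

## 3 Stable Recovery for Any Number of Groups

In our normalization, [1, Theorem 3] bounds the $\ell_1$ error by $2s(\epsilon+\delta)/(1-\alpha s)$ when $\alpha s<1$, where $\alpha$ is the irrepresentable constant. If $|V|>k$, exchanging one vertex of a true clique shows that $\alpha\ge m/k$. The bound therefore covers only $s<k/m$. This restriction can be removed.

**Theorem 1** *Let $x_0$ be separated with $s$ cliques, and let $\|z\|_\infty\le\epsilon\le\delta$. Every solution $\hat x$ of $\mathcal P_{1,\delta}$ satisfies*
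$$\|\hat x-x_0\|_1\le s\delta+(4m+3)s\epsilon,\qquad \|\hat x-x_0\|_\infty\le\delta+2(m+1)s\epsilon .$$
*If $k=j+1$, then $\|\hat x-x_0\|_\infty\le\delta+\epsilon$.*

## 4 Failure of Entrywise Recovery

### 4.1 A Dichotomy in the Clique Size

First take $\delta=\epsilon$, as in the team detection experiment of [1]. Let $E_{j,k}(s)$ be the supremum of $\|\hat x-x_0\|_\infty/\epsilon$ over all vertex sets, all separated $x_0$ with at most $s$ cliques, all $\|z\|_\infty\le\epsilon$, and all solutions $\hat x$ of $\mathcal P_{1,\epsilon}$.

**Theorem 2** *If $k=j+1$, then $E_{j,k}(s)=2$. If $k\ge j+2$, then for some $c=c(j,k)>0$,*
$$cs\le E_{j,k}(s)\le(2m+3)s .$$
*The lower bound holds for signals whose true cliques all have the same positive weight. Unless $(j,k)=(2,4)$, it holds for every solution of the instance constructed.*

Every $\ell_p$ norm lies between the $\ell_\infty$ and $\ell_1$ norms. Theorems 1 and 2 thus show that no choice of $p$ improves the order of the bound in [1].

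**Corollary 1** *For fixed $k\ge j+2$ and every $1\le p\le\infty$, the worst-case $\ell_p$ error of $\mathcal P_{1,\epsilon}$ on separated signals is of order $s\epsilon$. Thresholding has error at most $2s^{1/p}\epsilon$.*

### 4.2 Prescribing the Regularization Path

The mechanism is as follows. The program can lower the weight of a true clique by $\epsilon$ if it covers that clique's largest observations by other means. One false clique can do this for several true cliques at once. In doing so it deposits weight $\epsilon$ on its remaining edges. If many such deposits land on one edge, the program compensates by changing the weight of a clique through that edge. The next theorem controls these changes exactly. Write $a_+=\max(a,0)$.

**Theorem 3** *Let $j\ge3$, $k\ge j+3$ and $0<\epsilon\le M$. Let $x$ and $y$ be any two nonnegative separated signals on a set $V_0$. There are a set $V\supset V_0$, a separated signal $x_0$ on $V$, and noise $0\le z\le\epsilon$ with the following properties.*

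1. *The signal $x_0$ consists of $x$ and at most $mK^2\sum_\tau(\lceil x_\tau/\epsilon\rceil+\lceil y_\tau/\epsilon\rceil)$ auxiliary cliques of weight $M$. Each auxiliary clique meets $V_0$ in at most $j-2$ vertices.*
2. *The noise is supported on one edge of each auxiliary clique. In particular, $b=Ax$ on all edges inside $V_0$.*
3. *For every $\delta\in[\epsilon,M]$, the program $\mathcal P_{1,\delta}$ has a unique solution $\hat x$, and*
$$\hat x_\tau=(y_\tau-2\delta)_+\qquad\text{for every clique }\tau\subset V_0 .$$

The same instance works for all these $\delta$. A false group can therefore persist along the regularization path, which is the evidence used to select groups in the ranking experiment of [1].

**Corollary 2** *For fixed $j\ge3$ and $k\ge j+3$, the worst-case entrywise error of $\mathcal P_{1,\delta}$ on separated signals is of order $\delta+s\epsilon$, uniformly over $\delta\ge\epsilon$.*

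### 4.3 Random Noise

Accumulation can also occur when the noise is independent.

**Theorem 4** *Let $j+2\le k\le2j-2$. There are $c,C>0$, depending only on $j,k$, such that the following holds. For every $N\ge1$ there is a separated family of $s=2k!N+1$ cliques with a distinguished member $\sigma_*$. Give each clique weight $1$, let $\epsilon\le c/s$, and let the $z_e$ be independent and uniform on $[-\epsilon,\epsilon]$. With probability at least $1-Ce^{-cs}$, for all $\delta\in[C\epsilon,1/2]$, every solution of $\mathcal P_{1,\delta}$ satisfies*
$$|\hat x_{\sigma_*}|\le1-\delta-cs\epsilon .$$

## 5 Application Examples

These examples are instances of the constructions in the Appendix. We have not tried to minimize their sizes.

**5.1 A missing team.** Take $j=2$, $k=5$ and $\delta=\epsilon=0.1$. Section A.4.1 with $N=5$ gives 51 disjoint teams of weight 1. Observations lie in $[0.9,1.1]$ for teammates and in $[-0.1,0.1]$ for all other pairs. Yet one team has weight zero in every solution.

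**5.2 Exchanged communities.** Take $j=3$ and $k=6$, and arrange 36 villagers in a square whose rows are the true communities, each of weight 1. Apply Theorem 3 with $M=1$ and with $y$ equal to 1 on the columns. All observations within the village are exact. For $\epsilon\le\delta<1/2$, the solution gives each row weight zero and each column weight $1-2\delta$.

**5.3 A false winner.** Take $j=3$, $k=5$ and $\delta=\epsilon\le1$. Section A.4.2 with $N=\lceil8/\epsilon\rceil$ gives true 5-sets of weight 1 and a false 5-set of weight at least 2 in every solution. No triple of the false set lies in a true set.

## 6 Conclusion

Under the overlap condition of [1], the program $\mathcal P_{1,\epsilon}$ estimates each weight with an error independent of the number of groups exactly when $k=j+1$. For all larger cliques, a constant fraction of the worst possible total error can fall on one weight. By Proposition 1, this loss is caused by the choice of program.

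We have not determined the behaviour under random noise outside the range of Theorem 4, in particular for $j\le3$ or $\delta=\epsilon$. The worst case for $j=2$ with $\delta$ much larger than $\epsilon$ also remains open.

## A Appendix

### A.1 Notations

Write $[\tau]$ for the signal equal to 1 on $\tau$ and 0 elsewhere. Unspecified prices are zero. An edge is *priced* if $w_e\ne0$, and a clique is *active* if $|w(\tau)|=1$. In the setting of Lemma 2, all solutions are supported on active cliques, and all have the same value of $(A\hat x)_e$ on each priced edge.

### A.2 Proof of Lemmas 1 and 2 and Proposition 1

**Lemma 1.** A $(j-1)$-subset of $\tau$ lies in $m+1$ edges of $\tau$, and in at most one member of $T$. If all these edges lay in members of $T$, they would lie in the same member, which would then equal $\tau$. So at most $m$ of them do. Average over the $(j-1)$-subsets of $\tau$. ∎

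**Lemma 2.** Every feasible $x'$ satisfies
$$\|x'\|_1\ge\langle w,Ax'\rangle\ge\langle w,b\rangle-\delta\|w\|_1 .$$
The two conditions are exactly the conditions for equality. ∎

**Proposition 1.** By Lemma 1, each false clique has an edge with $|b_e|\le\epsilon$. A true clique with such an edge has weight at most $2\epsilon$ in absolute value. Any other true clique is estimated to within $\epsilon$. This proves part 1.

For part 2, put $\lambda=(2m+3)\epsilon$. On each true clique, soft-threshold the mean of $b$ at level $\lambda$, and put zero on false cliques. The Lasso optimality conditions hold on $T$. The residual has absolute value at most $\lambda+2\epsilon$ on edges of true cliques and at most $\epsilon$ elsewhere. Its mean over a false clique is therefore at most $\frac m{m+1}\lambda+2\epsilon<\lambda$ in absolute value. Since the columns indexed by $T$ are independent, this candidate is the unique minimizer. Its error is at most $\lambda+\epsilon$. ∎

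### A.3 Proof of Theorem 1

Put
$$F=\sum_{\tau\notin T}|\hat x_\tau|,\qquad c_\sigma=\frac1K\sum_{\tau\notin T}|\hat x_\tau|\binom{|\tau\cap\sigma|}{j}\quad(\sigma\in T).$$
Lemma 1 gives $\sum_\sigma c_\sigma\le\frac m{m+1}F$. Averaging the constraints over the edges of $\sigma$ gives
$$|\hat x_\sigma-x_{0,\sigma}|\le\delta+\epsilon+c_\sigma.\tag{1}$$
Soft-thresholding $x_0$ at level $\delta-\epsilon$ gives a feasible signal. Hence
$$\sum_{\sigma\in T}(|x_{0,\sigma}|-\delta+\epsilon)_+\ \ge\ \|\hat x\|_1\ \ge\ \sum_{\sigma\in T}(|\hat x_\sigma|+c_\sigma)+\frac F{m+1}.$$
By (1), $|\hat x_\sigma|+c_\sigma\ge(|x_{0,\sigma}|-\delta-\epsilon)_+$. Thus $F\le2(m+1)s\epsilon$ and $\sum_\sigma c_\sigma\le2ms\epsilon$. Both general bounds now follow from (1).

Now let $k=j+1$. Two edges of a clique share $j-1$ vertices and have that clique as their union. So a false clique contains at most one edge lying in a true clique.

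For $\sigma\in T$, choose $e_\sigma\subset\sigma$ maximizing $|b_e|$, and put $\lambda_\sigma=(|b_{e_\sigma}|-\delta)_+$. Observations within $\sigma$ differ by at most $2\epsilon$, so the signal $\sum_\sigma\operatorname{sgn}(b_{e_\sigma})\lambda_\sigma[\sigma]$ is feasible. In any feasible signal, the cliques through $e_\sigma$ have total absolute weight at least $\lambda_\sigma$, and no clique contains two of the edges $e_\sigma$. In $\hat x$ this total is therefore exactly $\lambda_\sigma$, and cliques containing no $e_\sigma$ have weight zero.

For any other edge $e\subset\sigma$, it follows that $(A\hat x)_e=\hat x_\sigma$. This gives $|\hat x_\sigma-x_{0,\sigma}|\le\delta+\epsilon$. It also gives $|\hat x_\sigma|\ge(|b_e|-\delta)_+\ge\lambda_\sigma-2\epsilon$, so each false clique has absolute weight at most $2\epsilon$. ∎

### A.4 Proof of Theorem 2

The upper bounds follow from Theorem 1. One clique of weight $2\epsilon$, with noise $-\epsilon$ on its edges, has the unique solution $0$. Hence $E_{j,k}(s)\ge2$, which settles $k=j+1$ and all bounded $s$.

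For $k\ge j+2$ and large $N$, it remains to produce an error of order $N\epsilon$ with $O(N)$ cliques. For $j,m\ge3$, use Theorem 3, proved independently in A.5, with $x=0$ and $y=N\epsilon[\pi]$ for a single clique $\pi$. The other cases use the following lemma.

**Lemma A-1** *Suppose that $|w(\tau)|\le1$ for all cliques and that $x_0+h$ satisfies condition 1 of Lemma 2. Suppose also that $\|Ah\|_\infty\le2\epsilon$ and $w_e(Ah)_e\le0$ for all $e$. Then for some $\|z\|_\infty\le\epsilon$, Lemma 2 applies to $x_0+h$ and $w$ with $\delta=\epsilon$.*

*Proof.* Put $z_e=(Ah)_e+\epsilon\operatorname{sgn}(w_e)$ on priced edges and $z_e=(Ah)_e/2$ elsewhere. The residual of $x_0+h$ is $z-Ah$. ∎

#### A.4.1 The case $j=2$, $k\ge4$

Fix a clique $\sigma$. Take $KN$ further cliques $\sigma_i$, disjoint from each other and from $\sigma$. Assign to each an edge $e_i\subset\sigma$, using every edge $N$ times. Give all $KN+1$ cliques weight $2N\epsilon$. Choose $F_i\subset\sigma_i$ of size $m$, and set
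$$\gamma_i=F_i\cup e_i,\qquad h=2\epsilon\sum_i([\gamma_i]-[\sigma_i])-2N\epsilon[\sigma].$$
Then $x_0+h\ge0$ and $(x_0+h)_\sigma=0$. Also $\|Ah\|_\infty=2\epsilon$, and $Ah$ vanishes on pairs inside $\sigma$ and on pairs inside $\bigcup_iF_i$.

Suppose $m\ge3$, and put $L=\binom m2$, so that $K=L+2m+1$. Give price $1/L$ to pairs within one $F_i$, and price $-1/K$ to pairs joining two different sets $F_i$. Then $w(\sigma_i)=w(\gamma_i)=1$, and $w(\tau)\ge-1$ for all $\tau$.

Let $I=\sum_i\binom{|\tau\cap F_i|}2$. Each intersection has size at most $m$, so convexity gives $I\le L+1$, and $I\le L$ unless $\tau\subset\bigcup_iF_i$. If $I\le L$, then $w(\tau)\le1$. Otherwise
$$w(\tau)=1+\frac1L-\frac{2m}K\le1,$$
because $K\le2mL$. Lemma A-1 applies. Since $w(\sigma)=0$, every solution vanishes on $\sigma$.

For $m=2$, give price $5/6$ to each pair $F_i$ and $-1/6$ to pairs joining different sets $F_i$. Give price $1/6$ to the edges of $\sigma$ and to the pairs $\sigma_i\setminus F_i$; on the latter, $Ah=-2\epsilon$. A clique containing two of the $F_i$ has price $1$. A clique containing exactly one has price at most $5/6+1/6$, and any other clique has price at most $1$. All cliques have price at least $-1$, and $w(\sigma_i)=w(\gamma_i)=1$. So $x_0+h$ is a solution by Lemma A-1. Its error at $\sigma$ is $2N\epsilon$.

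#### A.4.2 The case $j\ge3$, $k=j+2$

Fix a clique $\pi$, which will be false. Write each edge of $\pi$ as $B\cup\{c_1,c_2,c_3\}$ with $|B|=j-3$, and attach to it $N$ copies of the following gadget.

A gadget has new vertices $u,v$ and $a_i,a_i',a_i''$ for $0\le i\le3$. A word denotes the union of $B$ with its letters. For $i=1,2,3$, define
$$\sigma_0=uva_0a_0'a_0'',\qquad\sigma_i=c_iua_ia_i'a_i'',\qquad\gamma_i=c_iuva_0a_i,\qquad\nu=c_1c_2c_3uv .$$
The true cliques are $\sigma_0,\dots,\sigma_3$, with any common weight at least $\epsilon$. Within a gadget, any two intersect in $B\cup\{u\}$. Each has at most $j-2$ vertices in $\pi$. So the $4KN$ true cliques are separated. Put
$$h=\frac\epsilon4\Big(N[\pi]+\sum_{\text{gadgets}}\Big(\sum_{i=1}^3([\gamma_i]-[\sigma_i])-3[\sigma_0]-[\nu]\Big)\Big).$$
Let $\theta=(1+1/K)/3$. Since $K\ge10$, we have $\theta\le11/30$. The priced edges are as follows, with $i=1,2,3$.

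| Edge | Price | Value of $Ah$ |
|---|---|---|
| $uva_0$ | $1$ | $0$ |
| $a_ia_i'a_i''$ | $1-\theta$ | $-\epsilon/4$ |
| $c_iua_i$ | $\theta$ | $0$ |
| $c_iuv$ | $-\theta$ | $0$ |
| any edge of $\pi$ | $1/K$ | $0$ |

An edge not inside $\pi$ receives contributions to $Ah$ from at most one gadget, so $\|Ah\|_\infty\le7\epsilon/4$. The cliques $\sigma_0,\sigma_i,\gamma_i,\pi$ have price $1$, and $\nu$ has price $-1$. Let $\tau$ be any other clique.

If $\tau$ contains negatively priced edges from two gadgets, it has only $j-2$ vertices in $\pi$ and contains exactly two such edges. Three such edges from one gadget would force $\tau=\nu$. Hence $w(\tau)\ge-2\theta>-1$.

For the upper bound, recall that two edges of a clique share at least $j-2$ vertices.

- Suppose $\tau$ contains $uva_0$ or $a_ia_i'a_i''$. Any other priced edge of $\tau$ must share a new vertex with this edge. A second positively priced edge would therefore force $\tau$ to be some $\gamma_i$ or $\sigma_i$. So $w(\tau)\le1$, with equality only if $uva_0$ is its sole priced edge.
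- Suppose $\tau$ contains neither of these types, but contains an edge of type $c_iua_i$. Then it contains at most one edge of $\pi$. Three edges of type $c_iua_i$ span at least $j+3$ vertices. So $w(\tau)\le2\theta+1/K<1$.
- Otherwise all positively priced edges of $\tau$ lie in $\pi$, and $w(\tau)<1$.

Lemma A-1 now applies. Every solution is supported on the active cliques just identified. Its equations on the edges $a_ia_i'a_i''$, $c_iua_i$, $c_iuv$ and the edges of $\pi$ determine, in turn, the weights of $\sigma_i$, $\gamma_i$, $\nu$ and $\pi$. Thus $\hat x_\pi=N\epsilon/4$ in every solution. ∎

### A.5 Proof of Theorem 3 and Corollary 2

#### A.5.1 Construction

For each $\pi\in\operatorname{supp}y$ and each edge $e\subset\pi$, take a set $Q_e$ of $m$ new vertices and put $\nu_e=e\cup Q_e$. Let $V_1$ be the union of $V_0$ and all these sets. Define $\Phi\ge0$ on the edges of $V_1$ by

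- $\Phi=Ax$ on edges inside $V_0$;
- $\Phi=y_\pi$ on the edges of $\nu_e$ other than $e$, for $e\subset\pi$;
- $\Phi=0$ elsewhere.

To each edge $g$ with $\Phi_g>0$, attach $\lceil\Phi_g/\epsilon\rceil$ *pumps*, each with flow $t=\Phi_g/\lceil\Phi_g/\epsilon\rceil\le\epsilon$.

To build a pump, write $g=B\cup\{c_1,c_2,c_3\}$ with $|B|=j-3$, and take a cycle on a set $U$ of $m$ new vertices. Colour one link of the cycle $c_3$, and colour the others alternately $c_1,c_2$. Since $m\ge3$, this is a proper colouring that uses all three colours.

A link $\{u,u'\}$ of colour $c$ defines a *marked edge* $f=B\cup\{c,u,u'\}$. For each marked edge, take a set $P_f$ of $m$ new vertices, add the auxiliary clique $\sigma_f=f\cup P_f$ with weight $M$, and set $z_f=t$. The false clique $\gamma=g\cup U$ is the *pump clique*.

Two auxiliary cliques from one pump share $B$ and at most one further vertex, because the colouring is proper. Each auxiliary clique meets $V_1$ in $j-2$ vertices. So $x_0$ is separated. There are $m\sum_g\lceil\Phi_g/\epsilon\rceil$ auxiliary cliques, which proves parts 1 and 2.

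#### A.5.2 The solution and its certificate

For $\delta\in[\epsilon,M]$, define
$$\hat x=\sum_\pi\Big((y_\pi-2\delta)_+[\pi]-(y_\pi-\delta)_+\sum_{e\subset\pi}[\nu_e]\Big)+\sum_{\text{pumps}}t[\gamma]+(M-\delta)\sum_f[\sigma_f].$$
The pump cliques contribute exactly $\Phi$ on edges inside $V_1$. The residual $b-A\hat x$ is therefore

- $\delta$ on edges of auxiliary cliques;
- $(y_\pi-\delta)_+-(y_\pi-2\delta)_+$ on edges $e\subset\pi$;
- $-\min(y_\pi,\delta)$ on the other edges of the corresponding $\nu_e$;
- $0$ or $-t$ on every remaining edge.

So $\hat x$ is feasible. Assign prices in the following order.

1. If $y_\pi>2\delta$, give each edge of $\pi$ price $1/K$.
2. If $y_\pi>\delta$ and $e\subset\pi$, give the edges of $\nu_e$ other than $e$ price $-(1+w_e)/(K-1)$.
3. In a pump on $g$, give each marked edge $f$ price $(1-w_g)/m$.
4. Give the other edges of $\sigma_f$ price $(1-w_f)/(K-1)$.

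Auxiliary cliques, pump cliques and the $\pi$ of step 1 have price $1$. The $\nu_e$ of step 2 have price $-1$. Call all these cliques *listed*. Conditions 1 and 2 of Lemma 2 hold by the residual formulas.

**Lemma A-2** *Every unlisted clique $\tau$ has $|w(\tau)|<1$.*

Given this lemma, $\hat x$ is a solution and every solution is supported on listed cliques. The equations on the edges priced in steps 4, 3, 2 and 1 determine, in turn, the weights of the auxiliary cliques, the pump cliques, the $\nu_e$ and the $\pi$. So the solution is unique, which proves part 3.

#### A.5.3 Proof of Lemma A-2

*Numerical bounds.* We have $K\ge\binom{m+3}3>m(m+1)$. Prices inside $V_1$ are at most $1/K$ and at least
$$-\frac{K+1}{K(K-1)}>-\frac1{K-2}>-\frac1{m^2-1}.$$
Put $p=m/(m^2-1)$, so that $p>1/(m+1)$ and $(m-1)p=m/(m+1)$. Marked edges have prices in $(1/K,p)$. The edges of step 4 therefore have prices in $(0,1/K)$. We also have
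$$\frac1K\binom{j+i}j\le\frac{(i+1)(i+2)(i+3)}{(m+1)(m+2)(m+3)}\le\frac i{m+1}\qquad(1\le i\le m-1).\tag{2}$$
The first inequality uses $j\ge3$. The second holds at $i=1$ and $i=m-1$ because $m\ge3$, and between them by convexity.

*Lower bound.* If $\tau$ has a negatively priced edge, it contains a vertex $u\in Q_e$ for a listed $\nu_e$. It also contains a vertex $v\notin\nu_e$. The $\binom{k-2}{j-2}\ge2$ edges of $\tau$ through $u$ and $v$ have nonnegative prices. So at most $K-2$ prices are negative, and $w(\tau)>-1$.

*Counting marked edges.* Let $P=\bigcup_fP_f$. Let $S$ be a set of $j+d$ vertices outside $P$, where $1\le d\le m$, and suppose $S$ is not a pump clique. Put $q=|S\cap V_1|$, and let $r$ be the number of marked edges in $S$.

These edges correspond to $r$ distinct links on $S\setminus V_1$. The links form a forest, because the marked edges of a whole cycle span its pump clique. If $q<j-2$, there are no links. If $q=j-2$, they form a matching, because adjacent links have different colours. Therefore
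$$r\le\lfloor d/2\rfloor+1\quad(q\le j-2),\qquad r\le(j+d-q-1)_+\quad(q\ge j-1).\tag{3}$$
Also $w(S)\le\binom qj/K+rp$. Combining this with (2) and (3) gives
$$w(S)\le dp\qquad(1\le d\le m-1).\tag{4}$$
Indeed, for $q<j$ we have $r\le d$. For $q=j$ we have $r\le d-1$ and $1/K<p$. For $q=j+i>j$, the first term is at most $ip$, and $r\le d-i$.

*Upper bound.* Put $a_f=|\tau\cap P_f|$, $a=\sum_fa_f$ and $S=\tau\setminus P$. A priced edge of $\tau$ meeting $P_f$ lies in $\tau\cap\sigma_f$, which has at most $j+a_f$ vertices. If $1\le a_f\le m-1$, then by (2) these edges contribute strictly less than $a_f/(m+1)$.

**Case $a=0$.** If $q\le j$, then $r\le m-1$. This follows from (3), except that (3) allows $r=m$ when $q=j-1$. That would require a tree on $m+1$ vertices, whereas each cycle has only $m$ vertices. Thus $w(\tau)\le1/K+(m-1)p<1$.

If $q=j+i$ with $1\le i\le m-1$, then $w(\tau)\le ip+(m-i-1)p<1$.

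If $q=k$, every edge of $\tau$ has price at most $1/K$. By Lemma 1 applied to the cliques of step 1, some edge has a smaller price.

**Case $1\le a\le m-1$.** By (4),
$$w(\tau)<(m-a)p+\frac a{m+1}\le(m-1)p+\frac1{m+1}=1 .$$

**Case $a\ge m$.** If $S$ is not a marked edge, all prices in $\tau$ are at most $1/K$, and edges meeting $P$ have smaller prices.

Suppose $S=f$ is marked. Then $a=m$, and $a_f<m$ because $\tau\ne\sigma_f$. For $f'\ne f$ with $a_{f'}\ge1$, we have $|\tau\cap\sigma_{f'}|\le j-2+a_{f'}$. The edges meeting $P_{f'}$ thus contribute at most $(a_{f'}-1)/(m+1)$: they contribute nothing if $a_{f'}=1$, and (2) applies otherwise. At least one such $f'$ exists, so
$$w(\tau)\le p+\frac{m-1}{m+1}<1 .$$
This proves Lemma A-2 and Theorem 3. ∎

**Proof of Corollary 2.** The upper bound is Theorem 1. One clique of weight $\delta$ with no noise gives error $\delta$. Put $N=\lfloor s/(mK^2)\rfloor$. Theorem 3 with $x=0$, $y=N\epsilon[\pi]$ and $M=\delta$ gives error at least $N\epsilon-2\delta$. The larger of these errors is at least $(\delta+N\epsilon)/4$, which has order $\delta+s\epsilon$ because $\delta\ge\epsilon$. ∎

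### A.6 Proof of Theorem 4

Here $2\le m\le j-2$. Implied constants depend only on $j,k$.

*Construction.* Fix $\sigma_*$, an edge $e_0\subset\sigma_*$, and $(j-m)$-sets $R_1,R_2\subset e_0$ with $|R_1\cap R_2|=j-m-2$. A gadget has three disjoint new $m$-sets $U,P_1,P_2$ and two true cliques $\sigma_i=R_i\cup U\cup P_i$. For each permutation of $\sigma_*$, take $N$ gadgets with $e_0,R_1,R_2$ replaced by their images. This gives $G=k!N$ gadgets. Their cliques and $\sigma_*$ form a separated family.

Call the edges of $\sigma_i$ *gadget edges*. Those containing $R_i$ are *rooted*, with root $R_i$. Edges from different gadgets share at most $j-m$ vertices, while two edges of a clique share at least $j-m$. So a clique containing gadget edges from different gadgets is the union of two rooted edges with the same root. Such a clique contains no further gadget edge and no edge of $\sigma_*$.

*Two local programs.* Within one gadget, let $\tau$ range over the false cliques in $\sigma_*\cup\sigma_1\cup\sigma_2$, and put $\kappa_\tau=\binom{|\tau\cap\sigma_*|}j/K$. For $\lambda\in\{0,1\}$, let $W_\lambda$ be the polytope of nonnegative prices on its gadget edges satisfying
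$$w(\sigma_1)=w(\sigma_2)=1,\qquad w(\tau)\le1-\lambda\kappa_\tau,\qquad w_g\le\tfrac12\ \text{ for rooted }g .$$
Put $\phi_\lambda(z)=\max_{w\in W_\lambda}\langle w,z\rangle$. The constant price $1/K$ lies in $W_1$, and $W_1\subset W_0$.

This inclusion is strict. For $i=1,2$, give price $1/2$ to $R_i\cup U$ and to one edge of $\sigma_i$ containing $P_i$. These two edges span $\sigma_i$, so no clique contains three of the four priced edges. These prices thus lie in $W_0$. They violate the constraint of $W_1$ at $e_0\cup U$.

Consequently $\phi_0-\phi_1$ is nonnegative, continuous, positively homogeneous and not identically zero. Its expectation is $\mu\epsilon$ for some $\mu=\mu(j,k)>0$.

By linear programming duality, $\phi_1(z)$ is the minimum of
$$h_1+h_2+\sum_\tau(1-\kappa_\tau)\xi_\tau+\frac12\sum_g\eta_g$$
over $h_i\in\mathbb R$ and $\xi,\eta\ge0$, with $\eta$ supported on rooted edges, subject to
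$$h_i+\sum_{\tau\supset g}\xi_\tau+\eta_g\ge z_g\qquad(g\subset\sigma_i).\tag{5}$$
Write this program in standard form, and choose the first optimal basis in a fixed ordering. Use the same rule in every gadget, transported by its permutation. There are finitely many bases, so all chosen variables are $O(\epsilon)$.

*Concentration.* For an edge $e\subset\sigma_*$, let $L_e$ be the sum of $\xi_\tau$ over all gadgets and all $\tau\supset e$. Put $L=\max_eL_e$. By symmetry, all $L_e$ have the same expectation. Different gadgets contribute independent terms of size $O(\epsilon)$. By Hoeffding's inequality, with probability $1-O(e^{-\Omega(G)})$,
$$\sum_{\text{gadgets}}(\phi_0-\phi_1)\ge\frac{\mu G\epsilon}2,\qquad\sum_{e\subset\sigma_*}(L-L_e)\le\frac{\mu G\epsilon}4.\tag{6}$$
Assume (6). This event does not depend on $\delta$.

*A feasible signal.* Build $x$ by adding the following contributions.

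1. In each gadget, put weight $1-\delta+h_i$ on $\sigma_i$ and $\xi_\tau$ on $\tau$.
2. For each root $R$, let $\Lambda$ be the sum of $\eta_g$ over all edges with root $R$. If $\Lambda>0$, put weight $\eta_g\eta_{g'}/\Lambda$ on $g\cup g'$ for each unordered pair of these edges from different gadgets. These weights total at most $\Lambda/2$.
3. In step 2, an edge $g$ receives $\eta_g-\eta_g\Lambda'/\Lambda$, where $\Lambda'=O(\epsilon)$ is its own gadget's share of $\Lambda$. Add the shortfall $\eta_g\Lambda'/\Lambda$ to the true clique containing $g$. The shortfalls total $O(\epsilon)$ over all gadgets and roots.
4. For each edge $e\subset\sigma_*$, spread weight $L-L_e$ equally over the $G$ cliques $e\cup U$.
5. Put weight $1-\delta+\epsilon-L$ on $\sigma_*$.

If $s\epsilon$ is small enough and $\delta\le1/2$, then $x\ge0$. On edges of $\sigma_*$ we have $Ax=1-\delta+\epsilon$. The false cliques through any vertex outside $\sigma_*$ have total weight $O(\epsilon)$. By (5), the residual therefore lies in $[\delta-O(\epsilon),\delta]$ on edges of true cliques, and is $O(\epsilon)$ on all other edges. So $x$ is feasible when $\delta\ge C\epsilon$.

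The sum of $\kappa_\tau\xi_\tau$ over all gadgets is $\frac1K\sum_eL_e\le L$. Every solution $\hat x$ thus satisfies
$$\|\hat x\|_1\le\|x\|_1\le s(1-\delta)+\sum_{\text{gadgets}}\phi_1+\frac{\mu G\epsilon}4+O(\epsilon).\tag{7}$$

*The weight left for $\sigma_*$.* In each gadget choose prices attaining $\phi_0$, and let $w$ be their union. Then $w(\sigma_*)=0$. Every clique has price in $[0,1]$. For a clique whose priced edges come from one gadget, this follows from nonnegativity and the local constraints. Any other clique contains just two priced edges, both rooted. Therefore
$$\|\hat x\|_1-|\hat x_{\sigma_*}|\ge\langle w,A\hat x\rangle\ge(s-1)(1-\delta)+\sum_{\text{gadgets}}\phi_0 .$$
Together with (6) and (7), this gives
$$|\hat x_{\sigma_*}|\le1-\delta-\frac{\mu G\epsilon}4+O(\epsilon).$$
Since $s=2G+1$, the theorem follows for large $s$. Enlarging $C$ makes the probability bound vacuous for the remaining values of $s$. ∎
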